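# The Price of Scalability in Data Generalization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generalized record protects its owner by matching a crowd of other records. Fouad, Elbassioni and Bertino showed that finding the largest crowd within a given information loss is NP-hard when the number $k$ of attributes is part of the input. We ask how much of the crowd must be given up in order to find one in polynomial time.

We consider tree hierarchies with integer losses, where the number of nodes and the maximum loss are at most $K$, and tables of $n$ records. We prove four results.

1. If loss $s\ge2$ suffices to match a fraction $p$ of the table, then for any integer $Cs>s$ we can match a fraction $(p/3)^{1+\ln s/\ln C}$ with loss $Cs$, in time polynomial in $n$ and $K$.
2. In polynomial time we come within a factor $1+\alpha$ of the optimal $(n/M)$-anonymization in loss, if the anonymity is relaxed to $n/K^{O(\alpha^{-1}\log(M/\alpha))}$.
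3. A truthful $(\epsilon,\delta)$-differentially private mechanism attains this loss, up to an additive $\alpha$ per record and with probability $1-\delta$, once $n\ge K^{O(\alpha^{-1}\log(M/\alpha))}\ln(1/\delta)/\epsilon$.
4. Consider algorithms that see the table only through counts, whose precision is polynomial in $k$ and in the fraction they guarantee to match. For them the exponent in (1) is optimal up to a constant factor when $(\ln k)^{\Omega(1)}\le C\le k^{1/40}$, and up to a factor $O(\ln\ln k)$ for fixed $C>1$.

## 1. INTRODUCTION

Generalization replaces the values in a record by coarser ones until the record is consistent with many others. Every coarsening loses information, so a publisher wants the largest crowd that a given loss can buy. The candidates form a lattice whose size is exponential in the number of attributes, and for wide tables this lattice cannot be searched.

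Fouad, Elbassioni and Bertino [12] call this problem the *threshold model* and prove it NP-hard. They observe that the size of the crowd is a supermodular function, and use its Lovász extension to design a bicriteria algorithm. They also give a differentially private mechanism that publishes only *$t$-frequent* elements, meaning those that match at least $t$ records, with $t$ a constant fraction of a large table.

Their work leads to a quantitative question. *If a record can hide among a fraction $p$ of the table, how large a fraction can be found in polynomial time, at a slightly larger loss?*

A constant-factor guarantee is stated in [12, Theorem 3], but we show in Section 2.2 that the algorithm given there does not achieve it. Rounding a linear program does work when $p$ is large: with $C$ times the loss, the method of [14] matches a fraction $(Cp-1)/(C-1)$. This says nothing for $p\le1/C$, so for small $C$ it helps only records that hide among most of the table.

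Algorithms for whole tables leave the same gap. The polynomial-time ratio known for $t$-anonymity is $O(t)$ [1], which is vacuous when $t$ exceeds the maximum loss of a record. The ratio $O(\log t)$ [16, 21] needs exponential time in the worst case.

**Our Contribution:** We show that the cost of polynomial time is a *power* of $p$, and we give the exponent. Theorem 1 turns a crowd of relative size $p$ at loss $s$ into one of relative size $(p/3)^{1+\ln s/\ln C}$ at loss $Cs$. The bound does not depend on the number of attributes. The algorithm spreads the records over bins of limited capacity and recurses on each bin. Either the full bins spell out a good generalization, or the hidden crowd becomes more concentrated.

Theorem 2 applies this to the whole table, and Theorem 3 makes the result differentially private. For a fixed accuracy and a fixed number of classes in the benchmark, the private mechanism needs a table of size polynomial in $K$. The frequency threshold in [12, eq. (10)] is exponential in $k$. Like those of [12], our guarantees are meant for tables with many more records than attributes.

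Theorem 4 is an unconditional lower bound for algorithms that read the table through approximate counts. It matches the exponent of Theorem 1 in the sense stated in the abstract. It is not a lower bound for all polynomial-time algorithms.

Section 2 gives the model and the two approximation algorithms. Section 3 adds differential privacy, and Section 4 proves the lower bound. Section 5 discusses earlier work and Section 6 lists open problems.

## 2. THE DATA GENERALIZATION MODEL

### 2.1 The Threshold Formulation

Attribute $i\in[k]$ has a value generalization hierarchy $\mathcal L_i$, which is a rooted tree with root $\perp$. We write $v\succeq w$ if $v$ is $w$ or an ancestor of $w$, and $v\vee w$ for the lowest common ancestor. Both notations extend coordinatewise to $\mathcal L=\mathcal L_1\times\dots\times\mathcal L_k$.

A *record* is a tuple of leaves, and a *table* is a finite multiset of records. For a record $\mathbf a$ and a table $U$, put
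$$\mathbf a^+=\{\mathbf x\in\mathcal L:\mathbf x\succeq\mathbf a\},\qquad \rho(\mathbf x,U)=\{\mathbf b\in U:\mathbf b\preceq\mathbf x\}.$$

**The loss function:** Each hierarchy has a function $\ell_i:\mathcal L_i\to\mathbb Z_{\ge0}$ that vanishes exactly on the leaves and does not decrease towards the root. The loss of $\mathbf x$ is $\ell(\mathbf x)=\sum_i\ell_i(x_i)$. The number of suppressed cells is the standard example. We put $L=\ell(\perp,\dots,\perp)\ge1$ and take the utility to be $L-\ell$.

Let $K$ be the larger of $L$ and the total number of nodes in the hierarchies. *Polynomial time* means polynomial in $K$ and the number of records.

**The risk function:** Let $\Theta$ be a table of $n$ records. The risk of $\mathbf x\in\mathbf a^+$ in [12] is $r(\mathbf x)=\Phi(\mathbf x)/|\rho(\mathbf x,\Theta)|$. The sensitivity $\Phi$ is a sum of nonnegative terms, one per attribute, which do not increase under generalization. We first take $\Phi$ constant, as in Model II of [12], and treat general $\Phi$ in Remark 1. We call $p(\mathbf x)=|\rho(\mathbf x,\Theta)|/n$ the *support* of $\mathbf x$.

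**Definition 1.** *Given $\mathbf a$, $\Theta$ and a budget $s$, the threshold model asks for the element $\mathbf x\in\mathbf a^+$ of largest support subject to $\ell(\mathbf x)\le s$.*

**Counts:** A *count* of a table $U$ is a sum $\sum_{\mathbf b\in U}h(\mathbf b)$, where $h$ maps records to $[0,1]$. We analyze our algorithms when counts are known only up to an additive error $\tau$. This section needs only $\tau=0$, and Sections 3 and 4 use $\tau>0$.

### 2.2 Why Rounding the Relaxation Fails

Algorithm 1 of [12] maximizes the Lovász extension of $|\rho|$ under the utility constraint. It then repeats threshold rounding until the utility is acceptable. The analysis uses the expected value of one rounding, but the repetition conditions on acceptance.

**Example 1.** Take four binary attributes with unit suppression loss, $\mathbf a=0000$ and $s=2$. Let $\Theta$ contain $\mathbf a$ and $m$ copies of each of the six records with exactly two ones. If attribute $i$ is suppressed to the extent $\beta_i$, the extension equals
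$$1+m\sum_{i<j}\min(\beta_i,\beta_j)\le1+\tfrac{3m}{2}\sum_i\beta_i\le1+3m .$$
Equality holds only when every $\beta_i$ is $1/2$. Rounding this point suppresses everything or nothing, and the first outcome is rejected. The algorithm therefore returns $\mathbf a$, which matches one record, while the optimum matches $m+1$.

Another algorithm is unlikely to restore a constant factor. Manurangsi [18, Lemma 9] proves the following under the Small Set Expansion Hypothesis. For every $\eta>0$, it is NP-hard to tell whether a bipartite graph with $k$ vertices on each side has a balanced biclique of side $(1/2-\eta)k$, or has none of side $\eta k$.

Read the rows of the non-adjacency matrix as records and let $\mathbf a=\mathbf 0$. In the first case, loss $(1/2+\eta)k$ buys support $1/2-\eta$. In the second, loss $(1-\eta)k$ buys support less than $\eta$. So under that hypothesis, for fixed $C<2$, it is NP-hard to guarantee support $(p/3)^{O(1)}$ at loss $Cs$.

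### 2.3 An Approximation Algorithm

**Theorem 1.** *Given $\mathbf a$, $\Theta$ and an integer $B$, one can compute in polynomial time an element $\mathbf g\in\mathbf a^+$ with $\ell(\mathbf g)\le B$ and the following property. For every integer $s$ with $2\le s<B$, and every $\mathbf x\in\mathbf a^+$ with $\ell(\mathbf x)\le s$,*
$$p(\mathbf g)\ \ge\ \bigl(p(\mathbf x)/3\bigr)^{1+\ln s/\ln(B/s)} .$$

#### 2.3.1 Preliminaries

We call $\mathbf a$ the *anchor*. A *token* is a pair $(i,j)$ with $1\le j\le\ell_i(\perp)$. There are $L$ tokens, and we fix an order on them. For $\mathbf x\in\mathcal L$, let
$$E(\mathbf x)=\{(i,j):1\le j\le\ell_i(a_i\vee x_i)\}.$$
For a set $T$ of tokens, let the $i$th coordinate of $\mathbf g(T)\in\mathbf a^+$ be the highest $v\succeq a_i$ such that $(i,1),\dots,(i,\ell_i(v))$ all lie in $T$. Two facts follow from the definitions.

- **(F1)** If $\mathbf x\in\mathbf a^+$, then $|E(\mathbf x)|=\ell(\mathbf x)$, and $\mathbf b\preceq\mathbf x$ implies $E(\mathbf b)\subseteq E(\mathbf x)$.
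- **(F2)** $\ell(\mathbf g(T))\le|T|$, and $E(\mathbf b)\subseteq T$ implies $\mathbf b\preceq\mathbf g(T)$.

Fix a table $U$. For a function $\mu$ from records to $[0,1]$, write $|\mu|=\sum_{\mathbf b\in U}\mu(\mathbf b)$. Put $\Lambda=B+\frac12$. Algorithm 1 treats each token as a bin. Each record pours its weight into its own tokens, and a bin closes when it is nearly full.

---

**Algorithm 1** Split$(\mu,W,B)$

**Input:** weights $\mu$ with $|\mu|\le W$, where $W>0$, and an integer $B\ge1$

**Output:** a set $T$ of closed tokens, and weights $\mu_z$ for every token $z$

1. set $\zeta:=W/(12\Lambda^2)$, $R:=\lceil12\Lambda^2\rceil$, $T:=\emptyset$, and $\mu_z:=0$ for all $z$
2. **repeat** steps 3 and 4, $R$ times
3. for each $\mathbf b$ with $E(\mathbf b)\not\subseteq T$, add $\mu(\mathbf b)/R$ to $\mu_z(\mathbf b)$, where $z$ is the first token of $E(\mathbf b)\setminus T$
4. estimate each $|\mu_z|$, and add $z$ to $T$ if the estimate is at least $W/\Lambda-2\zeta$

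---

**Lemma 1.** *If all estimates have error at most $\zeta$, then at termination:*

*(i) $|T|\le B$;*

*(ii) $|\mu_z|\le W/\Lambda$ for every $z$;*

*(iii) if $E(\mathbf b)\not\subseteq T$, then $\sum_{z\in E(\mathbf b)}\mu_z(\mathbf b)=\mu(\mathbf b)$;*

*(iv) each record has positive weight in at most $B+1$ tokens.*

**Proof.** A closed token has weight at least
$$\frac W\Lambda-3\zeta=\frac W\Lambda-\frac W{4\Lambda^2}>\frac W{B+1}.$$
The weights of all tokens sum to at most $W$, which gives (i). An open token starts a round with weight at most $W/\Lambda-\zeta$ and gains at most $W/R\le\zeta$. A closed token gains nothing. This gives (ii).

Since $T$ only grows, a record as in (iii) pours in all $R$ rounds. Finally, a record changes its destination only when that token closes, so (i) implies (iv). □

#### 2.3.2 The Recursion

The *tree of depth $d$* has one node for every sequence $v$ of at most $d$ tokens. Let $W\ge|U|$, and give the root the weights $\mu\equiv1$. At each node $v$ with $|v|<d$, run Split$(\mu_v,W\Lambda^{-|v|},B)$. This returns a set $T_v$ and the weights $\mu_{vz}$ of the children. By Lemma 1(ii), every call satisfies its input condition.

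The *candidates* of the tree are $\mathbf a$, the elements $\mathbf g(T_v)$, and, if $B\ge1$, the elements $\mathbf g(\{z\})$ for single tokens $z$. All have loss at most $B$. If $\mathbf x\in\mathbf a^+$ has $\ell(\mathbf x)\le\min(1,B)$, then by (F1) and (F2) either $\mathbf a$ or some $\mathbf g(\{z\})$ matches every record that $\mathbf x$ matches. The next lemma handles larger losses.

**Lemma 2.** *Let $2\le s\le B$ and $0<\pi<1$, and put*
$$\lambda=\frac\Lambda s,\qquad\kappa_s=1+\frac{\ln s}{\ln\lambda},\qquad d_s=\Bigl\lceil\frac{\ln(1/\pi)}{\ln\lambda}\Bigr\rceil .$$
*Then $\Lambda^{d_s-1}<\pi^{-\kappa_s}$. Suppose further that the tree has depth at least $d_s$, that all estimates have error at most $\pi^{\kappa_s}W/(12\Lambda^2)$, and that some $\mathbf x\in\mathbf a^+$ has $\ell(\mathbf x)\le s$ and $|\rho(\mathbf x,U)|\ge3\pi W$. Then some node $v$ with $|v|<d_s$ has $|\rho(\mathbf g(T_v),U)|\ge\pi^{\kappa_s}W$.*

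**Proof.** Write $d=d_s$. Since $d-1<\ln(1/\pi)/\ln\lambda$ and $\Lambda=s\lambda$, we have
$$s^{d-1}<\pi^{1-\kappa_s},\qquad\Lambda^{d-1}<\pi^{-\kappa_s}.\tag{1}$$
The second inequality shows that the estimates are accurate enough for Lemma 1 at every node of depth less than $d$.

Put $S=E(\mathbf x)$ and $X=\rho(\mathbf x,U)$, and let $m$ be the maximum of $|\rho(\mathbf g(T_v),U)|$ over $|v|<d$. Define
$$P_j=\sum_{v\in S^j}\ \sum_{\mathbf b\in X}\mu_v(\mathbf b),$$
so that $P_0=|X|$.

Consider a node $v\in S^j$ with $j<d$. By (F2), at most $m$ records satisfy $E(\mathbf b)\subseteq T_v$, and each has weight at most 1. By (F1) and Lemma 1(iii), every other record of $X$ passes all its weight to children $vz$ with $z\in S$. Hence $P_j\le s^jm+P_{j+1}$.

At depth $d$ the capacities give $P_d\le s^dW\Lambda^{-d}=\lambda^{-d}W\le\pi W$. Therefore
$$3\pi W\le P_0\le m\sum_{j<d}s^j+\pi W\le2s^{d-1}m+\pi W .$$
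By (1), $m\ge\pi W/s^{d-1}\ge\pi^{\kappa_s}W$. □

**Proof of Theorem 1.** If $B\ge L$, return $(\perp,\dots,\perp)$. Otherwise use exact counts, with $U=\Theta$ and $W=n$. Build the tree to the least depth $d$ with $\Lambda^d\ge n$. Add to its candidates every element $\mathbf a\vee\mathbf b$ with $\mathbf b\in\Theta$ and loss at most $B$. Return a candidate of largest support.

Let $\mathbf x$ and $s$ be as in the statement, with $\pi=p(\mathbf x)/3>0$. Since $\Lambda>B$, the number $\kappa_s$ is at most the exponent in the theorem. It therefore suffices to find a candidate matching $\pi^{\kappa_s}n$ records. If $\pi^{\kappa_s}n\le1$, take $\mathbf a\vee\mathbf b$ for any $\mathbf b\in\rho(\mathbf x,\Theta)$. Otherwise $\Lambda^{d_s-1}<n$, so $d_s\le d$ and Lemma 2 applies.

For the running time, a node with $|\mu_v|=0$ yields $T_v=\emptyset$ and children of weight zero, so its subtree can be skipped. By Lemma 1(iv), the number of pairs (node, record) with positive weight at depth $j<d$ is at most
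$$n(B+1)^j\le n\Lambda^{2j}<n^3 .$$
All weights at that depth are multiples of $R^{-j}$, so their bit length is polynomial. □

**Remark 1.** For general $\Phi$, let $\mathbf y$ minimize $\Phi$ over the elements of $\mathbf a^+$ with loss at most $s$. This is a knapsack problem with integer sizes at most $L$, so it is solvable in polynomial time. Let $\kappa$ be the exponent in Theorem 1. Then $\mathbf g\vee\mathbf y$ has loss at most $B+s$. For every $\mathbf x$ in Theorem 1 with positive support, it has sensitivity at most $\Phi(\mathbf x)$, and hence
$$r(\mathbf g\vee\mathbf y)\le3^\kappa\,p(\mathbf x)^{1-\kappa}\,r(\mathbf x).$$

### 2.4 Anonymizing the Whole Table

A *generalization* of a table $\mathcal D$ assigns to every record an element above it. The records that receive the same element form a *class*. The generalization is *$t$-anonymous* if every class has at least $t$ records. Let $\mathrm{OPT}_t$ be the least total loss of a $t$-anonymous generalization, and let $n=|\mathcal D|\ge t$.

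**Theorem 2.** *Let $C>1$ and $0<\alpha\le1/2$, and put $\kappa=1+2\ln L/\ln C$. One can compute in polynomial time a $t'$-anonymous generalization of loss at most $(1+4\alpha)\,C\cdot\mathrm{OPT}_t$, where*
$$t'=\frac{\alpha t}{4L}\Bigl(\frac{\alpha t}{6n}\Bigr)^{\kappa}.$$

For $t=n/M$ and $C=1+\alpha$, this gives $t'=n/K^{O(\alpha^{-1}\log(M/\alpha))}$, and rescaling $\alpha$ gives item (2) of the abstract. At the other extreme, for fixed $\alpha$ and $\gamma$, the choice $C=L^\gamma$ gives $t'=n/\bigl(L(2M)^{O(1/\gamma)}\bigr)$.

Algorithm 2 removes large crowds greedily, in order of increasing loss. It takes a bound $M\ge n/t$ and uses the parameters
$$\pi=\frac\alpha{6M},\qquad\omega=\frac{\alpha t}L,\qquad t'=\frac{\pi^\kappa\omega}4 .$$

---

**Algorithm 2** Cover$(\mathcal D,t,M,C,\alpha)$

**Input:** a table $\mathcal D$ whose counts are available with error at most $\tau$

**Output:** a list of elements of $\mathcal L$

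1. set $U:=\mathcal D$ and $s:=0$
2. **while** $Cs<L$ **do** steps 3 to 6
3. let $W$ be an estimate of $|U|$ plus $\tau$, and **stop** if $W\le\omega$
4. choose a set of anchors, and for each build the tree with $B=\lfloor Cs\rfloor$ and depth $d_s$ (depth 0 if $s\le1$)
5. estimate $|\rho(\mathbf g,U)|$ for every candidate $\mathbf g$
6. if some estimate is at least $2t'$, append one such $\mathbf g$ to the list and delete $\rho(\mathbf g,U)$ from $U$; otherwise set $s:=s+1$

---

Each record is assigned the first listed element above it, or $(\perp,\dots,\perp)$ if there is none. The anchors in step 4 must satisfy the following condition.

**(A)** Every $\mathbf x\in\mathcal L$ with $|\rho(\mathbf x,U)|\ge3\pi W$ lies above some anchor.

**Lemma 3.** *Suppose that $t\le n\le Mt$, that $\tau\le t'/(3L^2)$, and that (A) holds in every iteration. Then each listed element is assigned at least $t'$ records, and the total loss is at most $C\bigl((1+2\alpha)\mathrm{OPT}_t+\alpha t\bigr)$.*

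**Proof.** The first statement follows from step 6, because $\tau\le t'$.

We next check that Lemma 2 applies for $s\ge2$. We have $\Lambda\ge s+\frac12$ and $\Lambda>Cs-\frac12$. Averaging these gives $\lambda>(C+1)/2\ge\sqrt C$, so $\kappa_s\le\kappa$. Also $\Lambda<L$ and $W>\omega$, so
$$\frac{\pi^{\kappa_s}W}{12\Lambda^2}\ge\frac{4t'}{12L^2}\ge\tau .$$

Fix an optimal $t$-anonymous generalization. It has at most $M$ classes. Let $n_s$ be the number of its records with loss greater than $s$, so that $\sum_{s\ge0}n_s=\mathrm{OPT}_t$. For each $s$ with $Cs<L$, let $U_s$ be the set $U$ when the counter passes from $s$ to $s+1$. If the algorithm stops before that, let $U_s$ be the final $U$. We claim that
$$|U_s|\le\frac{n_s}{1-\alpha}+\omega.\tag{2}$$

Suppose not. Then $|U_s|>\omega$, so the counter did pass from $s$ to $s+1$. Moreover, more than $\alpha|U_s|$ records of $U_s$ lie in optimal classes of loss at most $s$. Since $|U_s|\ge W-2\tau\ge W/2$, the element $\mathbf x$ of one such class satisfies
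$$|\rho(\mathbf x,U_s)|>\frac{\alpha W}{2M}=3\pi W .$$
By (A), some anchor lies below $\mathbf x$. By Lemma 2, or by the observation before it when $s\le1$, some candidate matches at least $\pi^\kappa W\ge4t'$ records of $U_s$. Its estimate exceeds $2t'$, so the counter would not have advanced. This proves (2).

A record deleted while the counter equals $s$ has loss at most $Cs$ and belongs to $U_0,\dots,U_{s-1}$. A record that is never deleted has loss $L$ and belongs to all $\lceil L/C\rceil$ sets $U_s$. The total loss is therefore at most $C\sum_s|U_s|$. Now apply (2), together with $L\omega=\alpha t$ and $1/(1-\alpha)\le1+2\alpha$. □

**Proof of Theorem 2.** If $t'\le1$, or if $\mathcal D$ is already $t$-anonymous, return $\mathcal D$. Otherwise some optimal class has positive loss, so $\mathrm{OPT}_t\ge t$.

Run Algorithm 2 with $M=n/t$ and exact counts, using all records of $U$ as anchors. Then (A) holds. There are at most $n+L$ iterations. Every tree satisfies $\Lambda^{d_s-1}<\pi^{-\kappa}=\omega/(4t')\le n$, so it is built in polynomial time, as in Theorem 1.

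Only the fully suppressed class can have fewer than $t'$ records. If it is nonempty and too small, move into it $\lceil t'\rceil$ records of another class. If that class has fewer than $2\lceil t'\rceil$ records, move all of it. This costs at most $4t'L\le\alpha t$. By Lemma 3 and $t\le\mathrm{OPT}_t$, the total loss is at most $(1+4\alpha)C\cdot\mathrm{OPT}_t$. □

## 3. SATISFYING DIFFERENTIAL PRIVACY

**Definition 2.** *A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if*
$$\Pr[\mathcal A(\mathcal D)\in\mathcal S]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in\mathcal S]+\delta$$
*for every set $\mathcal S$ of outputs and all tables $\mathcal D,\mathcal D'$ that differ by adding or removing one record. It is truthful if it always outputs a multiset of elements that generalize distinct records of its input.*

We charge the full loss $L$ for every record that a truthful output omits.

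### 3.1 Challenges

Algorithm 2 tolerates errors in its counts, so the counts can be perturbed. Two difficulties remain. The anchors in Theorem 2 are actual records, and so cannot be used. Also, a noisy class size might exceed the true one, which would violate truthfulness. We compute the anchors from counts, and we perturb class sizes downwards only.

### 3.2 Anchors for the Frequent Elements

Let $\mathcal Y$ be the set of $\mathbf y\in\mathcal L$ that have at most $\log_{3/2}(1/\pi)$ coordinates different from $\perp$. For $\mathbf y\in\mathcal Y$ and a node $v\in\mathcal L_i$, let $n_{\mathbf y}(v)$ be the number of records $\mathbf b\in\rho(\mathbf y,U)$ with $b_i\preceq v$.

Define a record $\mathbf a(\mathbf y)$ as follows. In each hierarchy, walk from the root to a leaf, always entering a child with the largest estimate of $n_{\mathbf y}$.

**Lemma 4.** *If $|U|\le W$ and $\tau\le\pi W/2$, then the anchors $\{\mathbf a(\mathbf y):\mathbf y\in\mathcal Y\}$ satisfy (A).*

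**Proof.** Let $|\rho(\mathbf x,U)|\ge3\pi W$. Start from $\mathbf y=(\perp,\dots,\perp)$ and maintain $\mathbf y\succeq\mathbf x$. Then $m:=|\rho(\mathbf y,U)|\ge3\pi W\ge6\tau$.

Suppose that $a(\mathbf y)_i\not\preceq x_i$ for some $i$. At some point the walk entered a child $v'$ in place of a sibling $v\succeq x_i$. Thus $n_{\mathbf y}(v)\le n_{\mathbf y}(v')+2\tau$. Since $n_{\mathbf y}(v)+n_{\mathbf y}(v')\le m$, we get
$$n_{\mathbf y}(x_i)\le m/2+\tau\le2m/3 .$$
Replace $y_i$ by $x_i$. This keeps $\mathbf y\succeq\mathbf x$ and multiplies $m$ by at most $2/3$.

After $j$ replacements, $3\pi W\le(2/3)^jW$. So $\mathbf y$ stays in $\mathcal Y$, and the process ends with $\mathbf a(\mathbf y)\preceq\mathbf x$. □

### 3.3 The Mechanism

**Theorem 3.** *Let $0<\alpha,\epsilon,\delta\le1/2$ and $M\ge1$. There is $N=K^{O(\alpha^{-1}\log(M/\alpha))}$ such that, for every integer $t\ge N\ln(1/\delta)/\epsilon$, some mechanism has the following properties.*

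*(i) It is truthful and $(\epsilon,\delta)$-differentially private on all tables.*

*(ii) On tables with $t\le n\le Mt$, it runs in polynomial time, and with probability at least $1-\delta$ its loss is at most $(1+\alpha)\mathrm{OPT}_t+\alpha t$.*

**Proof.** Put $\alpha_0=\alpha/4$. The mechanism has two stages.

*First stage.* Run Algorithm 2 with $\alpha_0$ in place of $\alpha$, with $C=1+\alpha_0$ and $\tau=t'/(3L^2)$, and with the anchors of Lemma 4. That lemma's condition on $\tau$ holds because $t'\le\pi\omega/4$ and $W>\omega$. Halt if the list is about to exceed $J:=Mt/t'$ elements.

There are at most $J+L+1$ iterations. Each uses at most $(K+1)^{\log_{3/2}(1/\pi)}$ anchors. Each tree has $L$ children per internal node and depth at most $\lceil2\ln(1/\pi)/\ln C\rceil$. So the number of counts has an upper bound $Q$ that does not depend on the table. The quantities $Q$, $J$ and $t/\tau$ are all $K^{O(\alpha^{-1}\log(M/\alpha))}$.

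Answer each count with independent Laplace noise of scale $2Q/\epsilon$.

*Second stage.* Let $\mathbf g_1,\mathbf g_2,\dots$ be the list, and let $n_j$ be the number of records assigned to $\mathbf g_j$. Put $\Delta=\lceil2\ln(1/\delta)/\epsilon\rceil$. Draw independent $Z_j\in\{0,\dots,2\Delta\}$ with $\Pr[Z_j=z]$ proportional to $e^{-\epsilon|z-\Delta|/2}$. Publish $\max(0,n_j-Z_j)$ copies of $\mathbf g_j$.

(i) The output is truthful because $Z_j\ge0$.

In the first stage, the weights $\mu_v(\mathbf b)$ and membership in $U$ are functions of $\mathbf b$ and the earlier answers. So each query is a count of $\mathcal D$ and has sensitivity at most 1. By the Laplace mechanism and basic composition [9], this stage is $(\epsilon/2,0)$-differentially private.

Given the list, one record changes at most one $n_j$, and changes it by one. Shifting $Z_j$ by one changes each probability by a factor of at most $e^{\epsilon/2}$, except at an endpoint. An endpoint has probability at most $e^{-\epsilon\Delta/2}\le\delta$. The second stage is thus $(\epsilon/2,\delta)$-differentially private, and composition gives (i).

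(ii) Choose $N\ge Q$ of the stated order, large enough that the hypothesis on $t$ implies
$$\tau\ge\frac{2Q}\epsilon\ln\frac Q\delta\qquad\text{and}\qquad2\Delta JL\le\alpha_0t .$$
By the first inequality, with probability at least $1-\delta$ every count has error at most $\tau$. In that event each listed element takes at least $t'$ records, so the limit $J$ is never exceeded and Lemma 3 applies.

By the second inequality, the second stage adds at most $\alpha_0t$ to the loss. The total is at most
$$(1+\alpha_0)\bigl((1+2\alpha_0)\mathrm{OPT}_t+\alpha_0t\bigr)+\alpha_0t\le(1+\alpha)\mathrm{OPT}_t+\alpha t .$$
The running time is polynomial in $n$, $K$ and $Q$, and $Q\le N\le n$. □

## 4. A LOWER BOUND

### 4.1 The Query Model

A *query algorithm* knows $n$ and all parameters, but sees the table only through adaptively chosen approximate counts. Its computation is otherwise unrestricted. This is the statistical query model [15].

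The first stage of Theorem 3 is a query algorithm. So is the tree of Section 2.3 when $s$ and $p$ are given. With $\pi=p/3$, it asks $O(\Lambda^2L^{d_s})$ counts, each with error at most $\pi^{\kappa_s}n/(12\Lambda^2)$. By Lemma 2, the candidate with the best estimate has support at least $\pi^{\kappa_s}/2$. If $L\le s^2$, as will be the case below, then by (1) the number of counts is polynomial in $L$ and $\pi^{-\kappa_s}$.

**Theorem 4.** *Let $k$ be sufficiently large, let $1\le C\le k^{1/40}$, and let $M$ be an integer with $(C\ln k)^5\le M\le\exp(k^{1/40})$. Put*
$$N=M^{\frac{\ln k}{120\ln(C\ln k)}} .$$
*Consider $k$ binary attributes with unit suppression loss. There are integers $s\ge k^{7/8}$ and $n$ with the following property.*

*Take any randomized query algorithm that asks at most $\exp(k^{1/4})$ counts, each answered within $n/N$, and outputs a list of at most $N$ elements. Then there is a table of $n$ records, and a valid rule for answering counts, such that:*

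*(a) $\mathrm{OPT}_t\le2sn$ for $t=n/(2M)$, and the all-zero record has a generalization of loss $s$ and support at least $1/(2M)$;*

*(b) with probability at least $0.9$, the listed elements of loss at most $4Cs$ together match at most $2n/N$ records.*

For a single record, take $p=1/(2M)$. Both the precision $1/N$ and the support $2/N$ are then $p^{\Theta(\ln k/\ln(C\ln k))}$. Suppose a query algorithm guarantees support $p^{\kappa}$ at loss $Cs$, using counts of relative error $p^{O(\kappa)}/k^{O(1)}$ and no more counts than the theorem allows. Taking $M$ large in the permitted range gives
$$\kappa=\Omega\Bigl(\frac{\ln k}{\ln C+\ln\ln k}\Bigr).$$
Since $\ln s=\Theta(\ln k)$, this matches the exponent of Theorem 1 up to a constant factor when $C\ge(\ln k)^{\Omega(1)}$. For fixed $C>1$ the gap is $O(\ln\ln k)$.

For the whole table, (b) implies that any generalization drawn from the list has loss at least $(1-2/N)\,4Csn>C\cdot\mathrm{OPT}_t$. For fixed $C$, a query algorithm thus needs $k^{\Omega(\log M/\log\log k)}$ classes or inverse precision, or exponentially many counts. Theorem 3 uses $k^{O(\log M)}$ of each.

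### 4.2 The Hard Tables

**Outline of the proof:** We plant $M$ classes in a random table. Their traces in the low-order marginals nearly cancel. A small number of additional records cancels what remains, and counts cannot detect the high-order traces.

**Proof of Theorem 4.** Put
$$d=\Bigl\lfloor\frac{\ln M}{5\ln(C\ln k)}\Bigr\rfloor,\quad q=\lceil8C\rceil,\quad r=\lceil d\ln k\rceil,\quad m=\Bigl\lfloor\frac k{qr}\Bigr\rfloor,\quad s=rm,\quad\gamma=k^{-d/11}.$$
For large $k$ we have
$$1\le d\le k^{1/40},\quad qr\le k^{1/16},\quad m\ge k^{7/8},\quad k^{1/24}\le N\le k^{d/12},\quad\gamma\le\frac1{2N}.$$
Let $n\ge kN^2$ be a multiple of $2qM$.

Index $qs$ of the attributes by triples $(i,j,\sigma)\in[r]\times[m]\times[q]$. The other attributes are always 0. The attributes with first index $i$ form *block* $i$. Every record will have exactly one 1 in each block, at a position $(j_i,\sigma_i)$.

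Let $P_0$ be the uniform distribution on such records. All densities, norms and inner products below are taken with respect to $P_0$.

**Claim 1.** *An element of loss at most $4Cs$ matches a record drawn from $P_0$ with probability at most $e^{-r/2}$.*

*Proof.* Suppose the element reveals $f$ of the $qm$ cells in a block. If all are zeros, the block is consistent with probability $1-f/(qm)$. Otherwise the probability is at most $1/(qm)\le1/e$. In both cases it is at most $e^{-f/(qm)}$. The blocks are independent, and at least $qs-4Cs\ge qrm/2$ of their cells are revealed. □

For $y\in[q]^{r\times m}$, let $\mathbf x_y$ suppress the $s$ attributes $(i,j,y_{ij})$ and equal 0 elsewhere. Define
$$\xi_i^y=q\,\mathbf 1[\sigma_i=y_{ij_i}]-1,\qquad\nu_y=\prod_{i=1}^r(1+\xi_i^y)=1+\varphi_y+\psi_y .$$
Here $\varphi_y$ collects the products $\prod_{i\in I}\xi^y_i$ with $1\le|I|\le d$, and $\psi_y$ collects those with $|I|>d$. The function $\nu_y$ is a probability density supported on records below $\mathbf x_y$. Under $P_0$ the $\xi_i^y$ are independent with mean zero.

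Choose $y_1,\dots,y_M$ independently and uniformly. Write $\bar\nu,\bar\varphi,\bar\psi$ for the averages over these $M$ choices.

**Claim 2.** *With probability $1-o(1)$, $|\bar\varphi|\le1/q$ on every record in the support of $P_0$.*

*Proof.* For a fixed record and uniform $y$, the value $\varphi_y$ has mean zero. Its absolute value is at most
$$H=\sum_{j=1}^d\binom rj(q-1)^j\le(eqr/d)^d\le(49C\ln k)^d .$$
By Hoeffding's inequality, $|\bar\varphi|>1/q$ has probability at most $2\exp(-M/(2q^2H^2))$. Since $M\ge(C\ln k)^{5d}$ and $q\le9C$,
$$\frac M{2q^2H^2}\ge\frac{(\ln k)^{3d}}{162\cdot49^{2d}}\ge3d\ln^2k$$
for large $k$. There are at most $k^r\le\exp(2d\ln^2k)$ records, so a union bound finishes the proof. □

**Claim 3.** *For every $h$ with values in $[0,1]$, $\ \Pr_y\bigl[|\langle h,\psi_y\rangle|>\gamma\bigr]\le2\exp(-k^{3/8})$.*

*Proof.* Let $\theta_i$ be the fraction of $j\in[m]$ with $y_{ij}=y'_{ij}$. Then $\langle\xi_i^y,\xi_i^{y'}\rangle=q\theta_i-1$. By independence of the blocks,
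$$\langle\psi_y,\psi_{y'}\rangle=\sum_{|I|>d}\ \prod_{i\in I}(q\theta_i-1).$$
This is always at most $q^r$ in absolute value.

Fix $y$ and choose $y'$ uniformly. By Hoeffding's inequality, except with probability $2r\exp(-2k^{3/8})$, we have $|\theta_i-1/q|\le k^{-1/4}$ for all $i$. In that case
$$|\langle\psi_y,\psi_{y'}\rangle|\le\sum_{j>d}(rqk^{-1/4})^j\le2k^{-3(d+1)/16}\le\gamma^2/2 .$$

Let $A=\{y:\langle h,\psi_y\rangle>\gamma\}$, and suppose it has probability $\beta>0$. Since $\|h\|\le1$, the Cauchy–Schwarz inequality gives
$$\gamma^2\le\bigl\|\mathbb E_{y\in A}\psi_y\bigr\|^2=\mathbb E_{y,y'\in A}\langle\psi_y,\psi_{y'}\rangle\le\frac{\gamma^2}2+\frac{2rq^r\exp(-2k^{3/8})}\beta .$$
Because $\ln(4rq^r/\gamma^2)=O(k^{1/16}\ln k)$, it follows that $\beta\le\exp(-k^{3/8})$. The same argument applies to $-h$. □

In the event of Claim 2, the function $1-(q-1)\bar\varphi$ is nonnegative and has mean 1, so it is a density. Form the table from the following independent samples:

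- $(1-1/q)n/M$ records from each density $\nu_{y_l}$;
- $n/q$ records from the density $1-(q-1)\bar\varphi$.

Generalize the records drawn from $\nu_{y_l}$ to $\mathbf x_{y_l}$. In the last $n/q$ records, suppress all $qs$ indexed attributes. Every class has at least $n/(2M)$ records, and the loss is at most $sn+(n/q)qs=2sn$. Each $\mathbf x_{y_l}$ lies above the all-zero record. This proves (a).

The average density of the $n$ records is
$$\Bigl(1-\frac1q\Bigr)\bar\nu+\frac1q\bigl(1-(q-1)\bar\varphi\bigr)=1+\Bigl(1-\frac1q\Bigr)\bar\psi.\tag{3}$$
Our answering rule reports $n\,\mathbb E_{P_0}h$ whenever that value is within $n/N$ of the true count. Otherwise it reports the true count.

Fix the algorithm's coins, and run it with every query $h$ answered by $n\,\mathbb E_{P_0}h$. This produces queries $h_1,\dots,h_Q$ and a list, none of which depends on the table. Let $h_0$ be the indicator of the records matched by listed elements of loss at most $4Cs$.

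By Claim 3 and a union bound, with probability $1-o(1)$ we have $|\langle h_j,\psi_{y_l}\rangle|\le\gamma$ for all $j$ and $l$. By (3), the expected count of each $h_j$ is then within $n/(2N)$ of $n\,\mathbb E_{P_0}h_j$. By Hoeffding's inequality, all $Q+1$ counts are within $n/(2N)$ of their expectations, except with probability $2(Q+1)e^{-k/2}$.

When these events hold, the real run coincides with the simulated one. By Claim 1, the count of $h_0$ is at most
$$n\bigl(Ne^{-r/2}+1/N\bigr)\le2n/N .$$
So for every choice of coins, (a) and the conclusion of (b) hold with probability $1-o(1)$ over the table. Averaging over the coins gives one table for which (a) and (b) hold. □

## 5. RELATED WORK

The threshold model and the goal of a truthful private release that scales with the number of attributes come from [12]. The benchmark there is an aggregate of risk and utility over $t$-frequent elements, which differs from $\mathrm{OPT}_t$. Li, Qardaji and Su [17] obtain differential privacy by sampling before a safe anonymization, and SafePub [4] develops this into a practical truthful algorithm. Neither gives an approximation ratio against $\mathrm{OPT}_t$. Privatizing a query algorithm by perturbing its counts, as we do in Theorem 3, goes back to Blum et al. [5].

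Meyerson and Williams [20] proved optimal $t$-anonymity NP-hard and gave the first approximation algorithms. These were improved in [1, 16, 21]. All of them keep $t$ exactly. Theorem 2 relaxes $t$, and in exchange obtains a ratio arbitrarily close to 1 in polynomial time.

In the language of tokens, the threshold model is Densest $k$-Subhypergraph with unbounded rank. The algorithms of [7, 8] for its minimization version keep the coverage and lose a polynomial factor in size. The ratio of Ghoshal and Lee [13] deteriorates exponentially with the rank. The closest bicriteria result is that of Gollapudi et al. [14], described in the introduction, which is confined to high coverage. Theorem 1 applies at every coverage and every rank. Manurangsi's recent biclique algorithm [19] shrinks both sides of a large biclique, whereas we keep the attribute side nearly whole.

The recursion owes its basic step to the log-density method [3, 8], which sets aside vertices of high degree and guesses a low-degree vertex of the optimum. The degree bound used in [8] depends on the sizes of the hyperedges. Dividing each record's weight among its tokens removes that dependence. A short sequence of tokens that determines a covering set also resembles the fingerprints of the container method [2, 22]. Conditioning on $O(\log M)$ coordinates, as in Lemma 4, was used by Chen and Moitra [6] for mixtures of subcubes.

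Claim 3 is the average-correlation argument of Feldman et al. [10], applied to a planted distribution without low-order terms, as in [11]. What we add is the cancellation across $M$ planted solutions in Claim 2. It lets the planted classes cover almost the whole table, which a lower bound for anonymization requires.

## 6. CONCLUSION AND FUTURE DIRECTIONS

Polynomial-time generalization can keep the loss within a factor $C$ while raising the relative size of the crowd to a power of about $1+\ln s/\ln C$. This yields nearly optimal loss for large tables at reduced anonymity, and a differentially private version. For query algorithms, the exponent is tight in the sense of Section 4.1.

Three problems remain open. The first is the factor $\ln\ln k$ between our bounds when $C$ is fixed. The second is to prove a lower bound of the same strength for all polynomial-time algorithms, under a standard complexity assumption. The third concerns privacy: Lemma 4 costs $K^{O(\log M)}$ regardless of $C$, and a cheaper private choice of anchors would extend the whole tradeoff of Theorem 2 to differentially private release.
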